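\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Detumbling Time and Perpetual Spin in Velocity-free Attitude Stabilization from Vector Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The velocity-free attitude controller of Tayebi, Roberts and Benallegue obtains its damping from an auxiliary attitude driven by vector measurements. We ask how long this mechanism takes to stop a fast spin, and whether it can fail to do so. Let $0<w_1\leq w_2\leq w_3$ be the eigenvalues of the damping weight matrix, and let $\delta$ be the smallest gap in the list $0,w_1,w_2,w_3$. If $\delta>0$ and the moments of inertia satisfy the triangle inequalities, every motion of energy $E$ is detumbled within time $(8/3+o(1))E/\delta^2$ as $E\to\infty$. For axisymmetric bodies the constant improves to $2$, which is exact when the inertia and weight matrices commute. The preconditioned version of the controller has $\delta=0$, and some of its solutions spin forever. Nevertheless, we prove that almost global asymptotic stability holds, for all inertias and all positive definite proportional weight matrices, if and only if the damping weights avoid the case $w_1=w_2<w_3/2$. Positively weighted vector measurements always avoid it. In the excluded case, for suitable inertias, an open set of initial conditions converges to a perpetual spin.
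\end{abstract}

\section{Introduction}
A rigid body can be stabilized without gyroscopes by letting a passive dynamic compensator supply the damping (see, for instance, \cite{Lizarralde,Tayebi08}). In \cite{TRB}, the compensator is an auxiliary attitude driven directly by measurements of known inertial vectors. The resulting torque is bounded and does not depend on the inertia. Two versions were given, one for the raw measurements and one for preconditioned (orthonormalized and equally weighted) measurements. Later work replaced the auxiliary attitude by linear filters \cite{Benziane}, added a switching mechanism to obtain global stability \cite{Berkane}, and extended the design to networks \cite{Afshari}.

These stability results do not say how quickly a tumbling body is stopped. Moreover, the analyses of the smooth designs in \cite{Benziane,Afshari} assume weight matrices with distinct eigenvalues, which excludes the preconditioned controller. The proof given in \cite{TRB} for that controller asserts that the only motions without dissipation are equilibria. As shown below, there are also arbitrarily fast undamped spins, so that instability of the undesired equilibria does not settle almost global stability.

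In the present paper we determine how the weights govern the absorption of spin. Theorem \ref{th1} bounds the worst-case detumbling time of any physical body in terms of an eigenvalue gap. The bound is asymptotically exact for axisymmetric bodies when the inertia and the weights commute, and it singles out two orthonormal vectors weighted $2:1$. Theorem \ref{th2} shows that, for nearly isotropic weights, most initial conditions obey a bound that does not involve the gap. Theorem \ref{th3} characterizes the positive definite damping weight matrices that yield almost global stability for all inertias and proportional weights. In particular, it establishes this property for both controllers of \cite{TRB}, with no condition on the size of the gains or on the multiplicity of the eigenvalues.

Two earlier ideas are used. About a fixed axis and without proportional action, the closed loop is a second-order phase-locked loop, whose pull-in time is classically estimated to be quadratic in the initial frequency \cite{Gardner}. Our lower bound is a version of that calculation, while the upper bound rests on a moment inequality for torque-free tumbling. The use of volume growth to prove almost global convergence is due to Rantzer \cite{Rantzer}, and was combined with Lyapunov functions for rotational motion in \cite{Vasconcelos}.

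\section{Attitude representation and equations of motion}
We keep the notation of \cite{TRB}. The attitude $R\in SO(3)$ is represented by a unit-quaternion $Q=(q_0,q^T)^T$ through $R=\mathcal{R}(Q)$. The quaternion product is $\odot$, and $\bar{x}=(0,x^T)^T$, $S(x)y=x\times y$ for $x,y\in\mathbb{R}^3$. The body, with inertia $J=J^T>0$, and the auxiliary attitude $\hat{R}=\mathcal{R}(\hat{Q})$ obey
\begin{equation}\label{plant}
\dot{R}=RS(\omega),\qquad J\dot{\omega}=\tau-S(\omega)J\omega,\qquad \dot{\hat{R}}=\hat{R}S(\beta).
\end{equation}
Given the measurements $b_i=R^Tr_i$ of constant vectors $r_i$, and $\hat{b}_i=\hat{R}^Tr_i$, the controller is
\begin{equation}\label{law}
\tau=z_\gamma+z_\rho,\quad \beta=-z_\gamma,\quad z_\gamma=\sum_i\gamma_iS(\hat{b}_i)b_i,\quad z_\rho=\sum_i\rho_iS(r_i)b_i.
\end{equation}
The term $z_\gamma$ depends on the weights and on the $r_i$ only through $M_\gamma=\sum_i\gamma_ir_ir_i^T$, or equivalently through $W_\gamma=\tr(M_\gamma)I_3-M_\gamma$. The matrices $M_\rho$ and $W_\rho$ are defined likewise. The following is assumed throughout.

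\begin{assumption}\label{as1}
$W_\gamma$ and $W_\rho$ are positive definite.
\end{assumption}

This is the usual hypothesis on such potentials \cite{Berkane}. It holds if the weights are positive and two of the $r_i$ are not collinear \cite[Lemma 2]{TRB}, but it also allows negative weights. The preconditioned controller corresponds to $W_\gamma=2\gamma I_3$, $W_\rho=2\rho I_3$.

The state is $\chi=(R,\hat{R},\omega)\in\Upsilon:=SO(3)^2\times\mathbb{R}^3$, and $\vol$ is the product of the Haar and Lebesgue measures. Let $\tilde{Q}=(\tilde{q}_0,\tilde{q}^T)^T=Q\odot\hat{Q}^{-1}$, $\tilde{R}=R\hat{R}^T$, and
\[
V=U_\gamma+U_\rho+\tfrac12\omega^TJ\omega,\qquad U_\gamma=2\tilde{q}^TW_\gamma\tilde{q}=\tr(M_\gamma(I_3-\tilde{R})),\qquad U_\rho=2q^TW_\rho q.
\]
It is shown in \cite{TRB} that
\begin{equation}\label{ident}
z_\gamma=-2\hat{R}^T(\tilde{q}_0I_3-S(\tilde{q}))W_\gamma\tilde{q},\qquad \dot{U}_\gamma=(\beta-\omega)^Tz_\gamma,\qquad \dot{U}_\rho=-\omega^Tz_\rho.
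\end{equation}
These identities are linear in the weights, so their signs are irrelevant. Consequently,
\begin{equation}\label{dV}
\dot{V}=-\|z_\gamma\|^2.
\end{equation}
Since $z_\gamma$ is bounded, the closed loop defines a complete flow $\varphi_t$ on $\Upsilon$.

\section{Problem Statement}
Fix any rate $\omega_*>0$. The detumbling time of a state, and its worst case at energy $E$, are
\[
T(\chi)=\inf\{t\geq0~|~\|\omega(t)\|\leq\omega_*\},\qquad T^*(E)=\sup_{V(\chi)\leq E}T(\chi).
\]
From time $T(\chi)$ on, $V$ stays below a constant independent of $\chi$. Our first objective is to estimate $T^*(E)$ for large $E$. For this purpose only, we use a property that every mass distribution has.

\begin{assumption}\label{as2}
No eigenvalue of $J$ exceeds the sum of the other two.
\end{assumption}

We set $c_J=1/4$ if the body is axisymmetric (two eigenvalues of $J$ coincide), and $c_J=3/16$ otherwise. Our second objective is to find the weights that give the following property.

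\begin{definition}
The equilibrium $\chi^*=(I_3,I_3,0)$ is almost globally asymptotically stable if it is asymptotically stable and the complement of its domain of attraction has zero volume.
\end{definition}

The domain of attraction is then open and dense, as required in \cite{TRB}.

\section{Main results}
\subsection{Preliminary results}
Let $v_1,v_2,v_3$ be a right-handed orthonormal eigenbasis of $W_\gamma$, with eigenvalues $w_1\leq w_2\leq w_3$. The $4\times4$ matrix $K_\gamma=\diag(0,W_\gamma)$ has the eigenvectors $e_0=(1,0,0,0)^T$ and $e_i=\bar{v}_i$, with eigenvalues $w_0=0$ and $w_i$. Define
\[
\delta=\min\{w_1,\ w_2-w_1,\ w_3-w_2\},\qquad p_i=(e_i^T\tilde{Q})^2,\quad i=0,\ldots,3.
\]
Note that $\sum_ip_i=1$.

\begin{lem}\label{lem1}
The dissipated power is
\begin{equation}\label{var}
\|z_\gamma\|^2=4\sum_{0\leq i<j\leq3}(w_i-w_j)^2p_ip_j.
\end{equation}
It vanishes exactly when $\tilde{Q}$ is an eigenvector of $K_\gamma$, and $\max\|z_\gamma\|=w_3$. The divergence of the closed-loop vector field with respect to $\vol$ is
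\begin{equation}\label{div}
\mathcal{D}=4\sum_iw_ip_i-\tr W_\gamma.
\end{equation}
\end{lem}
\begin{IEEEproof}
By (\ref{ident}), $\frac14\|z_\gamma\|^2=\|W_\gamma\tilde{q}\|^2-(\tilde{q}^TW_\gamma\tilde{q})^2$. This is the variance of the values $w_i$ under the probabilities $p_i$, which gives the claims on $z_\gamma$. The equations for $R$ and $\omega$ contribute nothing to the divergence, since $\tau$ does not depend on $\omega$. By (\ref{ident}), the equation for $\hat{R}$ is the gradient descent of $U_\gamma$, so it contributes minus the Laplacian of $U_\gamma$ in $\hat{R}$. Since $\sum_iS(v_i)^2=-2I_3$, this is $-2\tr(M_\gamma\tilde{R})=2U_\gamma-\tr W_\gamma$.
\end{IEEEproof}

The next lemma limits how long a freely tumbling body can remain near a given attitude. It includes the resonant motions, which need not be equidistributed on their invariant tori. Let
\[
F(p)=p(1-p)-c_Jp.
\]

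\begin{lem}\label{lem2}
Under Assumption \ref{as2}, consider a motion with $\tau\equiv0$ and $\omega\neq0$. Let $x=e^TQ$, where $e\in\mathbb{R}^4$ is a constant unit vector. Then $\liminf_{L\to\infty}\frac1L\int_0^LF(x^2)\,dt\geq0$.
\end{lem}
\begin{IEEEproof}
\emph{General bodies.} Let $n=\omega/\|\omega\|$ and $a=2\dot{\omega}/\|\omega\|^2$. In principal axes, $\dot{\omega}_1=k_1\omega_2\omega_3$ with $k_1=(J_2-J_3)/J_1$, and cyclically. Assumption \ref{as2} gives $|k_i|\leq1$, and one has the identity $k_1+k_2+k_3=-k_1k_2k_3$. Hence
\[
\|a\|^2\leq4\sum_{i<j}n_i^2n_j^2\leq\tfrac43,\qquad (a^Tn)^2\leq4(n_1n_2n_3)^2\leq\tfrac4{27}.
\]
Define $u\in\mathbb{R}^3$ by $u^Ty=e^T(Q\odot\bar{y})$ for all $y$. Then $\|u\|^2=1-x^2$, $\dot{x}=\frac12u^T\omega$ and $\ddot{x}=-\frac14\|\omega\|^2x+\frac12u^T\dot{\omega}$. Let $\parallel$ and $\perp$ denote the components along and across $n$. The bounded function $G=4x^3\dot{x}/\|\omega\|^2$ satisfies
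\[
\dot{G}=3x^2u_\parallel^2-x^4+x^3(u_\perp^Ta_\perp-u_\parallel a_\parallel).
\]
By Young's inequality,
\[
|x^3u_\parallel a_\parallel|\leq\tfrac13x^2u_\parallel^2+\tfrac19x^4,\qquad |x^3u_\perp^Ta_\perp|\leq\tfrac{10}3x^2\|u_\perp\|^2+\tfrac1{10}x^4.
\]
Therefore
\[
\dot{G}\leq\tfrac{10}3x^2(1-x^2)-\tfrac{71}{90}x^4=\tfrac{371}{90}\left(x^2(1-x^2)-\tfrac{71}{371}x^2\right).
\]
Since $71/371>3/16$, averaging proves the claim with the constant $3/16$.

\emph{Axisymmetric bodies.} Writing $\langle\cdot\rangle$ for the time average, we must show that $\langle x^4\rangle\leq\frac34\langle x^2\rangle$. Let the moments be $J_1,J_1,J_3$, and write the constant vector $RJ\omega$ as $h\ell$ with $h>0$, $\|\ell\|=1$. Orient the unit symmetry axis $v$ so that $\cos\vartheta:=\ell^TR(0)v\geq0$. The motion is the regular precession
\[
R(t)=e^{\nu_1tS(\ell)}R(0)e^{\nu_2tS(v)},\qquad \nu_1=h/J_1,\quad \nu_2=h\cos\vartheta\,(1/J_3-1/J_1).
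\]
Put $f_\pm=(\nu_1\pm\nu_2)/2$, and note that $f_+>0$. The maps $P\mapsto\bar{\ell}\odot P$ and $P\mapsto P\odot\bar{v}$ are commuting isometries of $\mathbb{R}^4$ with square $-I_4$. They coincide on one invariant plane and are opposite on its orthogonal complement. Let $Q_\pm$ and $e_\pm$ be the components of $Q(0)$ and $e$ in these planes. Then $Q_\pm$ rotates at the rate $f_\pm$, and
\[
\|Q_+\|^2-\|Q_-\|^2=(\bar{\ell}\odot Q(0))^T(Q(0)\odot\bar{v})=\cos\vartheta.
\]
Thus $r:=\|Q_-\|^2\leq\frac12$, and
\[
x=A_+\cos(f_+t+\phi_+)+A_-\cos(f_-t+\phi_-),\qquad A_\pm=\|e_\pm\|\|Q_\pm\|,\quad A_++A_-\leq1.
\]
If $r=0$ or $|f_-|=f_+$, then $x$ is a sinusoid of amplitude at most one, and the claim holds. Two cases remain.

If $0\neq|f_-|\neq f_+$, let $A\geq B$ be the two amplitudes. Then $\langle x^2\rangle=\frac12(A^2+B^2)$ and
\[
\langle x^4\rangle\leq\tfrac38(A^4+B^4)+\tfrac32A^2B^2+\tfrac12A^3B,
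\]
where the last term accounts for a possible $3:1$ resonance. The claim follows from
\[
\tfrac34(A+B)^2\langle x^2\rangle-\langle x^4\rangle\geq\tfrac14AB(A^2-3AB+3B^2)\geq0.
\]

If $f_-=0$ and $r>0$, then $x=A\cos(f_+t+\phi_+)+B$ with $\zeta:=A^2/(1-r)+B^2/r\leq1$. Here $\langle x^2\rangle=\frac12A^2+B^2$ and $\langle x^4\rangle=\frac38A^4+3A^2B^2+B^4$, so that
\[
\tfrac34\zeta\langle x^2\rangle-\langle x^4\rangle=\frac{3r}{8(1-r)}A^4+\frac{3-4r}{4r}B^4+\left(\frac3{8r}+\frac3{4(1-r)}-3\right)A^2B^2.
\]
For $r\leq\frac12$, the product of the first two coefficients is at least $3/16$. The right-hand side is therefore at least $\big(\frac{\sqrt3}2+\frac38(1+\sqrt2)^2-3\big)A^2B^2\geq0$.
\end{IEEEproof}

\begin{lem}\label{lem3}
Under Assumption \ref{as2}, let $w_i$ be a simple eigenvalue of $K_\gamma$. For every $\varepsilon>0$ there is a constant $C$ such that, for every initial state $\chi$ of the closed loop and every finite $t\in[0,T(\chi)]$,
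\begin{equation}\label{avg}
\int_0^tF(p_i)\,dt'\geq-\varepsilon t-C.
\end{equation}
\end{lem}
\begin{IEEEproof}
Note that $|F|\leq1$ on $[0,1]$, and that $p_i=((e_i\odot\hat{Q})^TQ)^2$. At a time $t_0$ with $\|\omega(t_0)\|=N>0$, introduce the time $N(t-t_0)$ and the velocity $\omega/N$. In these variables $\tau$ is multiplied by $N^{-2}$ and $\beta$ by $N^{-1}$, and the initial data range over the compact set $\mathbb{S}^3\times\mathbb{S}^3\times\mathbb{S}^2$. At $1/N=0$ the body is free and $\hat{Q}$ is constant. By Lemma \ref{lem2}, each initial datum then admits a length $L>0$ with $\int_0^L(F(p_i)+\varepsilon)>0$. This strict inequality persists for nearby data and small $1/N$.

By compactness, there are $N_0$ and finitely many lengths such that, whenever $N\geq N_0$, the integral of $F(p_i)+\varepsilon$ over $[t_0,t_0+L/N]$ is positive for one of these lengths $L$. Choose $h$ so that $V\geq h$ implies $\|\omega\|\geq N_0$. The part of $[0,t]$ on which $V\geq h$ is an initial interval, and $\omega$ is bounded on it. It is thus covered by finitely many consecutive windows of the above type, up to a remainder of length at most $\max L/N_0$.

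Divide the rest of $[0,t]$ into unit intervals and one shorter remainder. On a unit interval where $p_i<\varepsilon$, one has $F(p_i)\geq-\varepsilon$. Every other unit interval starts in the compact set of states with $V\leq h$ whose solutions satisfy $\min_{[0,1]}\|\omega\|\geq\omega_*$ and $\max_{[0,1]}p_i\geq\varepsilon$. On this set $\int_0^1\|z_\gamma\|^2>0$. Indeed, otherwise $\tilde{Q}$ would stay in one eigenspace of $K_\gamma$, necessarily the line through $e_i$, which forces $\omega=\beta=0$. The integral is therefore at least some $\eta>0$, and by (\ref{dV}) there are at most $h/\eta$ such intervals. Adding the contributions gives (\ref{avg}).
\end{IEEEproof}

\subsection{Detumbling time}
\begin{theorem}\label{th1}
Consider system (\ref{plant}) under the control law (\ref{law}), with Assumptions \ref{as1} and \ref{as2}.
\begin{itemize}
\item[$1)$] If $\delta>0$, then $\limsup_{E\to\infty}T^*(E)/E\leq1/(2c_J\delta^2)$. This is $2/\delta^2$ for axisymmetric bodies and $8/(3\delta^2)$ for the others.
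\item[$2)$] If $\delta>0$ and $J$, $W_\gamma$, $W_\rho$ commute, then $\liminf_{E\to\infty}T^*(E)/E\geq2/\delta^2$.
\item[$3)$] If $\delta=0$ and $J$, $W_\gamma$, $W_\rho$ commute, there are solutions of arbitrarily large energy with $z_\gamma\equiv0$. In particular, $T^*(E)=\infty$ for all large $E$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By (\ref{var}),
\[
\|z_\gamma\|^2\geq2\delta^2\sum_ip_i(1-p_i)=2\delta^2\Big(c_J+\sum_iF(p_i)\Big).
\]
If $\delta>0$, Lemma \ref{lem3} applies to all four indices. With (\ref{dV}), it gives $E\geq2\delta^2((c_J-4\varepsilon)t-4C)$ whenever $V(\chi)\leq E$ and $t\leq T(\chi)$ is finite. Since $\varepsilon$ is arbitrary, the first claim follows.

Now let $v_1,v_2,v_3$ be a common eigenbasis of the three matrices. Pick $i\neq j$ with $|w_i-w_j|=\delta$, and $k\in\{1,2,3\}$ with $e_k\odot e_i=\pm e_j$. Consider the states
\[
R=e^{\theta S(v_k)},\qquad \hat{R}=\mathcal{R}(e_i)e^{\hat{\theta}S(v_k)},\qquad \omega=\dot{\theta}v_k.
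\]
Both rotations preserve the line through $v_k$. Writing (\ref{law}) with the $v_l$ as reference vectors, one sees that $z_\gamma$ and $z_\rho$ are parallel to $v_k$, so these states form an invariant set. On it, with $\phi=\theta-\hat{\theta}$, one has $p_i=\cos^2(\phi/2)$ and $p_j=\sin^2(\phi/2)$. Hence $\|z_\gamma\|^2=\delta^2\sin^2\phi$, which proves the third claim.

For the second, fix $N>\max\{1,\omega_*\}$, and $h$ such that $V\geq h$ implies $\|\omega\|\geq N$. Start in the invariant set with $V=E>h$, and let $t_h\leq T(\chi)$ be the first time at which $V=h$. Since $\dot{\hat{\theta}}$ and $\ddot{\theta}$ are uniformly bounded,
\[
\frac{d}{dt}\frac{\sin2\phi}{2\dot{\theta}}=\cos2\phi+O(1/N)\quad\mbox{on }[0,t_h].
\]
It follows that
\[
E-h=\frac{\delta^2}2\int_0^{t_h}(1-\cos2\phi)\,dt\leq\frac{\delta^2}2\big((1+C/N)t_h+C\big),
\]
with $C$ independent of $N$ and $E$. Let $E\to\infty$ and then $N\to\infty$.
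\end{IEEEproof}

\begin{remark}\label{rem1}
The peak damping torque is $w_3$, and $\delta\leq w_3/3$, with equality only if $w_1:w_2:w_3=1:2:3$. The eigenvalues of $M_\gamma$ are then in the ratio $2:1:0$. Consequently, among the designs with commuting $W_\gamma$, $W_\rho$ and a given $w_3$, two orthonormal vectors weighted $2:1$ minimize the worst value of $\limsup T^*(E)/E$ over axisymmetric bodies. The minimum is $18/w_3^2$. Such a pair can be computed from any two non-collinear measurements.
\end{remark}

\begin{remark}
For the preconditioned controller, the construction in the third claim works for every $J$. The largest invariant set in $\{\dot{V}=0\}$ is therefore unbounded, and it is not the set of equilibria named in the proof of \cite[Theorem 2]{TRB}.
\end{remark}

For nearly isotropic weights, the slow solutions are exponentially rare.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as2}, suppose that $\sigma:=3w_1-w_2-w_3>0$. For every $\kappa>1/(c_Jw_1\sigma)$ there are $a,C>0$ such that, for all $E>0$,
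\[
\vol\{\chi~|~V(\chi)\leq E,\ T(\chi)>\kappa E\}\leq Ce^{-aE}\vol\{\chi~|~V(\chi)\leq E\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $B$ be the set on the left, and let $t=\kappa E$. Lemma \ref{lem1} gives $\|z_\gamma\|^2\geq4w_1^2p_0(1-p_0)$ and $\mathcal{D}\geq\sigma-4w_1p_0$. Since $w_0$ is simple, Lemma \ref{lem3} and (\ref{dV}) yield $c_J\int_0^tp_0\leq E/(4w_1^2)+\varepsilon t+C_1$ for the solutions starting in $B$. For $\varepsilon$ small enough, it follows that
\[
\int_0^t\mathcal{D}\geq\Big(\sigma-\frac{4w_1\varepsilon}{c_J}\Big)\kappa E-\frac{E}{c_Jw_1}-C_2=aE-C_2,
\]
with $a>0$. By Liouville's formula, $\vol\varphi_t(B)\geq e^{aE-C_2}\vol B$. Finally, $\varphi_t(B)\subset\{V\leq E\}$.
\end{IEEEproof}

\subsection{Almost global stability and perpetual spin}
We call $W_\gamma$ \emph{exceptional} if $w_1=w_2<w_3/2$. In this case, in the basis $v_1,v_2,v_3$,
\[
M_\gamma=\diag(m,m,-\mu),\qquad m=w_3/2,\quad \mu=m-w_1>0,\quad \Delta:=m^2-\mu^2>0.
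\]
Positive weights give $M_\gamma\geq0$, so they are never exceptional.

\begin{theorem}\label{th3}
Consider system (\ref{plant}) under the control law (\ref{law}), with Assumption \ref{as1}. The equilibrium $\chi^*$ is locally exponentially stable. Moreover,
\begin{itemize}
\item[$1)$] If $W_\gamma$ is not exceptional, $\chi^*$ is almost globally asymptotically stable for all $J>0$ and $W_\rho>0$.
\item[$2)$] Let $W_\gamma$ be exceptional, $W_\rho=kW_\gamma$ with $k>0$, and $J=\diag(J_1,J_1,J_3)$ in the basis $v_1,v_2,v_3$, with $J_1<J_3$ and
\begin{equation}\label{cond}
J_3\Delta^2+m^2(k\mu-\Delta/\mu)>0.
\end{equation}
Then, for every $N>0$, there is a non-empty open set of initial conditions for which $\omega(t)$ converges to a vector of norm greater than $N$.
\end{itemize}
\end{theorem}

Condition (\ref{cond}) holds as soon as $J_3$ or $k$ is large, and it is compatible with Assumption \ref{as2}.

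The proof uses two classical facts. Let $\mathcal{E}$ be a manifold of equilibria of a smooth vector field, and call a point of $\mathcal{E}$ normally hyperbolic if its linearization has exactly $\dim\mathcal{E}$ eigenvalues, with multiplicity, on the imaginary axis.
\begin{itemize}
\item[(F1)] If $\mathcal{E}$ is compact and connected, and each of its points is normally hyperbolic with an eigenvalue of positive real part, then the solutions approaching $\mathcal{E}$ lie in a countable union of $C^1$ submanifolds of positive codimension \cite{HPS}.
\item[(F2)] If a point of $\mathcal{E}$ is normally hyperbolic with no eigenvalue of positive real part, then it is stable, and every solution starting close enough converges to a nearby point of $\mathcal{E}$ (Lyapunov--Malkin theorem, see \cite{Zenkov}).
\end{itemize}

\begin{IEEEproof}[Proof of local stability and of claim 1]
By LaSalle's theorem, the limit set of a solution is a compact, connected, invariant subset of $\{z_\gamma=0\}$. On it, $\tilde{Q}$ belongs to one eigenspace of $K_\gamma$, with eigenvalue $w$.

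\emph{Simple eigenvalue.} Here $\tilde{R}$ is constant on the limit set, so $\omega=\beta=0$ and $z_\rho=0$ on it. Thus $Q$ belongs to one eigenspace of $K_\rho=\diag(0,W_\rho)$. The limit set lies in one of finitely many compact connected manifolds of equilibria $\mathcal{E}$. At a point of $\mathcal{E}$, multiply $R$ and $\hat{R}$ on the right by $e^{S(x)}$ and $e^{S(y)}$. By (\ref{ident}), the linearization is
\[
J\ddot{x}=-H_\rho x-H_\gamma(x-y),\qquad \dot{y}=H_\gamma(x-y),
\]
where $H_\gamma$ and $H_\rho$ are the Hessians of the potentials. The eigenvalues of $H_\gamma$ are the differences between the other three eigenvalues of $K_\gamma$ and $w$, and similarly for $H_\rho$. Hence $H_\gamma$ is invertible and $\dim\ker H_\rho=\dim\mathcal{E}$. Both matrices are positive definite at $\chi^*$, and at the other equilibria one of them has a negative eigenvalue.

The characteristic polynomial is proportional to
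\[
\det(\lambda I_3+H_\gamma)\det\big(\lambda^2J+H_\rho+\lambda H_\gamma(\lambda I_3+H_\gamma)^{-1}\big).
\]
For $\lambda=\mathrm{i}\nu\neq0$, with $\nu$ real, the second matrix is symmetric and has the definite imaginary part $\nu H_\gamma^2(H_\gamma^2+\nu^2I_3)^{-1}$, so it is invertible. Near $\lambda=0$ it equals $H_\rho+\lambda I_3+O(\lambda^2)$, so zero has multiplicity $\dim\mathcal{E}$. The point is therefore normally hyperbolic, and zero, if it is an eigenvalue, is semisimple.

The quadratic form $\dot{x}^TJ\dot{x}+x^TH_\rho x+(x-y)^TH_\gamma(x-y)$ has derivative $-2\|\dot{y}\|^2$. At $\chi^*$ it is positive definite, so the linearization is Hurwitz. At the other equilibria it takes negative values. If no eigenvalue had positive real part, every linearized solution would converge to a constant solution, on which the form vanishes, and the form would be non-negative. By (F1), the solutions approaching any $\mathcal{E}\neq\{\chi^*\}$ thus fill a set of zero volume.

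\emph{Multiple eigenvalue.} Since $W_\gamma$ is not exceptional, $4w\geq\tr W_\gamma$. Let $P=\sum_{w_j=w}p_j$, and let $g>0$ be the distance from $w$ to the eigenvalues of $K_\gamma$ different from $w$. On $\{P\geq\frac12\}$, Lemma \ref{lem1} gives
\[
\mathcal{D}\geq4\sum_j(w_j-w)p_j\geq-4w_3(1-P),\qquad \|z_\gamma\|^2\geq2g^2(1-P).
\]
With $\alpha=1+2w_3/g^2$, it follows that $\mathcal{D}+\alpha\|z_\gamma\|^2\geq\|z_\gamma\|^2$ there.

Let $B$ be the closed set of states whose forward orbits stay in $\{P\geq\frac12\}$, and let $\pi$ be the finite measure $e^{-\alpha V}\vol$. Since $\varphi_1(B)\subset B$, Liouville's formula and (\ref{dV}) give
\[
\pi(B)\geq\pi(\varphi_1(B))=\int_B\exp\Big(\int_0^1(\mathcal{D}+\alpha\|z_\gamma\|^2)dt\Big)d\pi\geq\int_B\exp\Big(\int_0^1\|z_\gamma\|^2dt\Big)d\pi.
\]
Thus $z_\gamma=0$ almost everywhere on $B$. As $\{z_\gamma=0\}$ has zero volume, so has $B$. Every solution whose limit set corresponds to $w$ satisfies $P\to1$, and hence starts in the null set $\bigcup_{n\in\mathbb{N}}\varphi_{-n}(B)$. This proves the first claim.
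\end{IEEEproof}

\begin{IEEEproof}[Proof of claim 2]
Take $v_1,v_2,v_3$ as the coordinate axes and as the reference vectors, with $\gamma$-weights $m,m,-\mu$. Identify the horizontal plane $v_3^\perp$ with $\mathbb{C}$. On the set
\[
\mathcal{P}=\{\chi~|~b_3=-v_3,\ \hat{b}_3=v_3,\ \omega=sv_3,\ s\in\mathbb{R}\},
\]
both $R$ and $\tilde{R}$ are half-turns about horizontal axes. Hence $z_\gamma=z_\rho=0$, and the body spins uniformly, upside down. We show that such a spin attracts an open set to $\mathcal{P}$ when $s$ is large.

\emph{Reduction.} Near $\mathcal{P}$, use as coordinates the horizontal parts $\xi,\hat{\xi},\varpi$ of $b_3,\hat{b}_3,\omega$, the rate $s=v_3^T\omega$, and the angles
\[
\theta=\arg(b_1^\perp+\mathrm{i}b_2^\perp),\qquad \hat{\theta}=\arg(\hat{b}_1^\perp-\mathrm{i}\hat{b}_2^\perp).
\]
The closed loop is invariant under $(R,\hat{R},\omega)\mapsto(GRG^T,G\hat{R}G^T,G\omega)$ with $G=e^{\psi S(v_3)}$. This map multiplies $\xi,\hat{\xi},\varpi$ by $e^{\mathrm{i}\psi}$, adds $2\psi$ to $\theta$, and fixes $\hat{\theta}$ and $s$. Lift $\theta$ to $\mathbb{R}$ and put $(x,y,u)=e^{-\mathrm{i}\theta/2}(\xi,\hat{\xi},\varpi)$. Then $(x,y,u,\hat{\theta},s)$ obeys an autonomous system, for which $x=y=u=0$ is a surface of equilibria. By (F2), it suffices to show that the linearization in $(x,y,u)$ is Hurwitz at $\hat{\theta}=0$ for all large $s$.

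\emph{Linearization.} At these points, $(b_1,b_2,\hat{b}_1,\hat{b}_2)=(e^{\mathrm{i}\theta},-\mathrm{i}e^{\mathrm{i}\theta},1,\mathrm{i})$ and $\dot{\theta}=-s$. To first order, orthogonality gives $b_l$ and $\hat{b}_l$, $l=1,2$, the vertical parts $\mathrm{Re}(b_l^\perp\xi^*)$ and $-\mathrm{Re}(\hat{b}_l^\perp\hat{\xi}^*)$, where $*$ denotes complex conjugation. The horizontal part of a cross product $(a,a_3)\times(b,b_3)$ is $\mathrm{i}(a_3b-b_3a)$. Therefore, to first order,
\[
e^{-\mathrm{i}\theta/2}z_\gamma^\perp=-\mathrm{i}\mathcal{H}(x+y),\qquad e^{-\mathrm{i}\theta/2}z_\rho^\perp=-\mathrm{i}k\mathcal{H}x,\qquad \mathcal{H}x:=\mu x+mx^*.
\]
With $\nu=J_3/J_1-1>0$, the linearization is
\begin{equation}\label{lin}
\begin{array}{rcl}
\dot{x}&=&-\frac{\mathrm{i}s}2x-\mathrm{i}u,\\
\dot{y}&=&\frac{\mathrm{i}s}2y-\mathcal{H}(x+y),\\
\dot{u}&=&\mathrm{i}(\nu+\frac12)su-\frac{\mathrm{i}}{J_1}\mathcal{H}((1+k)x+y).
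\end{array}
\end{equation}
This real system of order six has trace $-2\mu$. After replacing $u$ by $su$, its matrix divided by $s$ converges to a matrix with eigenvalues $\pm\mathrm{i}/2$ (twice) and $\pm\mathrm{i}(\nu+\frac12)$. It thus has no real eigenvalue for large $s$.

Adjoin the conjugate equations to (\ref{lin}), and look for solutions proportional to $e^{\lambda t}$. Put $d_1=\lambda-\mathrm{i}s/2$, $d_2=\lambda+\mathrm{i}s/2$, $D=\diag(d_1,d_2)$, and
\[
H=\begin{bmatrix}\mu&m\\ m&\mu\end{bmatrix},\qquad Z=H-H(D+H)^{-1}H.
\]
Where $D+H$ is invertible, eliminating $y$ and $u$ shows that $\lambda$ is an eigenvalue if
\begin{equation}\label{char}
\det\big(\diag(g_1,g_2)+kH+Z\big)=0,\qquad g_1=J_1(d_1-\mathrm{i}\nu s)d_2,\quad g_2=J_1(d_2+\mathrm{i}\nu s)d_1.
\end{equation}
A direct computation gives
\begin{equation}\label{Z11}
\frac1{Z_{11}}=\frac1{d_1}+\frac{d_2+\mu}{\mu d_2-\Delta}.
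\end{equation}

\emph{Eigenvalues.} Consider the two discs $d_2=\eta$ (precession) and $d_1=\mathrm{i}\nu s+\eta$ (nutation), with $|\eta|\leq\mu/2$. On both, as $s\to\infty$, $(D+H)^{-1}$ is uniformly bounded and $|g_2|$ is of exact order $s^2$. Dividing (\ref{char}) by the second diagonal entry gives the holomorphic equation
\[
J_1\eta^2\mp\mathrm{i}J_3s\eta+k\mu+Z_{11}+O(s^{-2})=0,
\]
with the upper sign for precession. By Rouch\'e's theorem, each disc contains a root. It satisfies $\eta=O(1/s)$ and
\begin{equation}\label{root}
\pm\mathrm{i}J_3s\eta=k\mu+Z_{11}+O(s^{-2}).
\end{equation}
For precession, (\ref{Z11}) gives
\[
Z_{11}=-\frac\Delta\mu-\frac{\mathrm{i}\Delta^2}{\mu^2s}+\frac{m^2}{\mu^2}\eta+O(s^{-2}).
\]
Hence $\eta=-\mathrm{i}(k\mu-\Delta/\mu)/(J_3s)+O(s^{-2})$, and the imaginary part of (\ref{root}) yields
\[
\mathrm{Re}\,\lambda=-\frac{J_3\Delta^2+m^2(k\mu-\Delta/\mu)}{\mu^2J_3^2s^2}+O(s^{-3}).
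\]
For nutation, $Z_{11}=\mu-\mu^2/d_1-m^2/d_2+O(s^{-2})$, and hence
\[
\mathrm{Re}\,\lambda=-\frac1{J_3s^2}\Big(\frac{\mu^2}\nu+\frac{m^2}{1+\nu}\Big)+O(s^{-3}).
\]
In view of (\ref{cond}), these two roots and their conjugates are four distinct eigenvalues with negative real parts of order $s^{-2}$. The remaining two are not real, so they are conjugate, and the trace shows that their real part is $-\mu+O(s^{-2})$. Thus (\ref{lin}) is Hurwitz for all large $s$, which completes the proof.
\end{IEEEproof}

\begin{remark}
Two orthonormal, equally weighted vectors give $w_1=w_2=w_3/2$, which is on the boundary of the exceptional set. A small error in the reference vectors can cross this boundary even with positive weights. Let $r_l=(\cos\frac{2\pi l}3,\sin\frac{2\pi l}3,h)^T$, $l=1,2,3$, with $0<h^2<\frac12$, $\gamma_l=\gamma$ and $\rho_l=k\gamma$. If the controller stores these vectors with $-h$ in place of $h$, the closed loop is (\ref{plant})--(\ref{law}) with $M_\gamma=\gamma\diag(\frac32,\frac32,-3h^2)$, which is exceptional.
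\end{remark}

\section{Numerical illustration}
The following values are evaluations of the above formulas for axisymmetric bodies, not simulations. The example of \cite{TRB} has $r_1=[0,0,1]^T$, $r_2=[1,0,1]^T$ and $\gamma_1=\gamma_2=10$. This gives $(w_1,w_2,w_3)=(15-5\sqrt5,\,15+5\sqrt5,\,30)$ and the guaranteed coefficient $2/\delta^2\approx0.137$. With the same peak damping torque, the weights of Remark \ref{rem1} give $0.02$. The preconditioned controller with $\gamma=15$ has no finite worst-case coefficient, but Theorem \ref{th2} applies to it with any $\kappa>1/225\approx0.0044$.

\section{Concluding discussion}
Distinct eigenvalues are usually imposed on the weights in order to isolate the equilibria. For this controller, the size of the gap $\delta$ also determines the guaranteed braking power, which is of order $\delta^2$ for physical bodies. Almost global stability, on the other hand, needs no gap. Outside the exceptional case, the flow does not contract volume along the undamped spins, and these attract only a null set. In the exceptional case it does contract volume along them, and they can attract an open set although $\chi^*$ remains exponentially stable.

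Two constants are not determined here. For triaxial bodies with commuting matrices, we have only placed $\delta^2T^*(E)/E$ asymptotically between $2$ and $8/3$. For non-commuting matrices, Theorem \ref{th1} gives only the upper bound.

\end{document}
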